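# What robustness costs on a reliable machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the weighted sum of completion times on a single machine that may slow down or stop without warning. It is known that a fixed job sequence can stay within a factor 4 of the clairvoyant optimum for every machine behavior, that a random sequence can achieve $e$, and that both constants are tight. We determine how much such a sequence must lose when the machine turns out to be reliable.

For $1<\alpha\le2$, every instance, even with precedence constraints, has a sequence that is within $\alpha$ of optimal on a reliable machine and within $\alpha^2/(\alpha-1)$ on every machine. Without precedence constraints, a random sequence attains the pair $((e^s-1)/s,\ e^s/s)$ in expectation for $0<s\le1$. We prove lower bounds that match both curves at every point. Thus the ratios 4 and $e$ cost worst-case factors of exactly 2 and $e-1$ on a reliable machine.

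The deterministic curve becomes unattainable at every point if the reliable machine is replaced by one with a single known non-availability period. For arbitrary reference machines, the factor 2 becomes exactly $2/\ln2$.

## 1 Introduction

A job owner who fears a breakdown may submit her jobs in an order that protects her against it. On most days, however, nothing breaks, and she would have been best served by Smith's rule [11], which orders jobs by non-increasing ratio of weight to processing time. Smith's rule can be arbitrarily bad once the machine stops. So she needs to know what a given level of protection costs on an ordinary day. In this paper we answer this question.

We use the model of Marchetti-Spaccamela, Megow, Skutella, and Stougie [9]. There is a set $J$ of $n$ jobs with processing times $p_j>0$ and weights $w_j>0$, and the objective is $\sum_j w_jC_j$. The machine supplies $f(t)$ units of processing by time $t$. The *capacity function* $f$ is continuous and non-decreasing, starts at 0, and eventually suffices for all jobs. Jobs are processed in an order fixed in advance, and an interrupted job resumes without loss.

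A sequence is *$\beta$-robust* if, for every $f$, it costs at most $\beta$ times as much as an optimal preemptive schedule for $f$. Its *nominal ratio* is its cost divided by the optimum on the *reliable* machine $f(t)=t$. For random sequences we take expected costs, with $f$ independent of the random choices.

The authors of [9] construct 4-robust sequences and $e$-robust random sequences. Epstein et al. [7] show that neither constant can be lowered. These analyses bound the nominal ratio only by 4 and $e$, which leaves open how far it can be improved without giving up robustness.

Our main result is the exact trade-off. For deterministic sequences and $\beta\ge4$, the best nominal ratio that can be guaranteed together with $\beta$-robustness is the number $\alpha$ given by

$$\beta=\frac{\alpha^2}{\alpha-1},\qquad 1<\alpha\le2. \tag{1}$$

This holds with or without precedence constraints. For random sequences, $\beta\ge e$, and no precedence constraints, it is given by

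$$\beta=\frac{e^s}{s},\qquad \alpha=\frac{e^s-1}{s},\qquad 0<s\le1. \tag{2}$$

For example, relaxing deterministic robustness from 4 to 4.5 lowers the nominal ratio from 2 to 1.5. A random 4-robust sequence can have nominal ratio about 1.202. The algorithms are in Section 2. Without precedence constraints they are efficient at the expense of a factor $1+\varepsilon$ in robustness. The matching lower bounds are in Section 3. We do not settle the randomized trade-off under precedence constraints.

One might hope for the same trade-off with any known reference machine in place of the reliable one. In Section 4 we rule this out. One planned non-availability period already makes every point of (1) unattainable. With arbitrary reference machines, the best guarantee for deterministic 4-robust sequences is $2/\ln2\approx2.885$.

The closest earlier work concerns *online bidding* [5], whose connection to robust sequencing is due to [7]. Our lower bounds use instances of the type introduced there. Angelopoulos et al. [3] show that (1) is the optimal trade-off for bidding with one predicted threshold. Degryse et al. [6] study the randomized version. The representation of a random strategy by a function evaluated on a randomly shifted grid comes from that line of work, and to our knowledge the curve (2) appears there too, at least for large $\beta$. We do not claim these curves as new for bidding. We prove the lower bounds in full because our instances have no thresholds above the predicted one.

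What is new is that these curves govern scheduling. The cost on a reliable machine is a sum over many thresholds, which may lie on widely different scales. Bids cannot in general be aligned with several thresholds at once. Angelopoulos et al. [2] demonstrate this for contract scheduling, and our last theorem adapts their use of equally spaced phases. On a reliable machine, moving a set of jobs to the end also makes other jobs finish earlier. Both of our upper bounds rest on showing that this saving pays for the realignment.

Measuring robustness by its nominal loss goes back to Bertsimas and Sim [4]. Alghouass et al. [1] study such trade-offs for makespan scheduling with uncertain processing times. For our model, Megow and Mestre [10] compute sequences with nearly the best robustness possible for the given instance, which is a different objective.

## 2 Robust sequences with small nominal cost

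For $B\subseteq J$ let $p(B)$ and $w(B)$ be its total processing time and weight, and put $P:=p(J)$. If there are precedence constraints, all sequences must respect them. A set is *closed* if it contains all successors of its jobs. Without precedence constraints every set is closed.

Let $C_j^\pi$ be the completion time of $j$ under sequence $\pi$ on the reliable machine, and let $c(\pi):=\sum_jw_jC_j^\pi$. Define

$$W^\pi(t):=\sum_{j:\,C_j^\pi>t}w_j,\qquad W^*(t):=\min\{w(B)\mid B\text{ closed},\ p(B)\ge P-t\}.$$

Under $f$, the sequence $\pi$ costs $\int_0^\infty W^\pi(f(t))\,dt$. In any schedule, the jobs unfinished at time $t$ form a closed set of processing time at least $P-f(t)$. Hence every schedule costs at least $\int_0^\infty W^*(f(t))\,dt$. This proves the first part of the following lemma. The converse is in [9, Lemma 1 and Corollary 1].

**Lemma 1.** *A possibly random sequence $\pi$ is $\beta$-robust if $\mathbb E[W^\pi(t)]\le\beta W^*(t)$ for all $t\in[0,P)$. Without precedence constraints, the converse also holds.*

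A family $\mathcal B$ of closed sets with $\emptyset\in\mathcal B$ is *$\gamma$-accurate* if, for each $t\in[0,P)$, it contains a set $B$ with $p(B)\ge P-t$ and $w(B)\le\gamma W^*(t)$. The family of all closed sets is 1-accurate.

Without precedence constraints, standard knapsack rounding [8] gives a $(1+\varepsilon)$-accurate family in time polynomial in the input size and $1/\varepsilon$. For each job $h$, discard all heavier jobs and round the remaining weights up to multiples of $\varepsilon w_h/n$. For each rounded total weight, compute a set of maximum processing time by dynamic programming. Accuracy follows by taking $h$ to be the heaviest job in a set attaining $W^*(t)$.

Throughout, $\delta:=\alpha-1$. Our first algorithm makes an arbitrary sequence $\sigma$ robust. Let $(\alpha,\beta)$ satisfy (1) and put $r:=\alpha/\delta$. Then $r\ge2$ and $\beta=\alpha r$.

**Algorithm M:** Start with $\pi:=\sigma$ and the *active* suffix $A:=J$. While $A\ne\emptyset$, let $A^-$ be $A$ without its first job. Choose $B\in\mathcal B$ of maximum processing time subject to $w(B)\le w(A)/r$, and do one of the following.

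- *Drop.* If $p(B)\le p(A^-)$, set $A:=A^-$.
- *Move.* Otherwise move the jobs of $B$ to the end of $\pi$, preserving the order within $B$ and within $J\setminus B$. Set $A:=B$.

Moves respect the precedence constraints because $B$ is closed. Each move at least halves $w(A)$, and there are at most $n$ consecutive drops. The running time is therefore polynomial in the input size and $|\mathcal B|$.

**Theorem 1.** *Let $(\alpha,\beta)$ satisfy (1). For any instance with precedence constraints, any sequence $\sigma$, and any $\gamma$-accurate family, Algorithm M returns a $\gamma\beta$-robust sequence $\pi$ with $c(\pi)\le\alpha\,c(\sigma)$. In particular, a $\beta$-robust sequence with nominal ratio at most $\alpha$ always exists.*

*Proof.* We begin with robustness. Let $A_0=J,A_1,\dots,A_m=\emptyset$ be the successive active sets, and let $U_i:=\bigcup_{h\ge i}A_h$. If a set $U$ is a suffix before $B$ is moved, then $U\cup B$ is a suffix afterwards. So each $U_i$ is a suffix of the final sequence.

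We show by backward induction that $w(U_i\setminus A_i)\le\delta w(A_i)$. This is trivial for $i=m$. If $A_{i+1}$ arises by a drop, then $U_i\setminus A_i\subseteq U_{i+1}\setminus A_{i+1}$ and $w(A_{i+1})\le w(A_i)$. If it arises by a move, then

$$w(U_i\setminus A_i)\le w(U_{i+1})\le\alpha w(A_{i+1})\le\delta w(A_i).$$

Given $t\in[0,P)$, take the largest $i$ with $p(A_i)\ge P-t$. Then $W^\pi(t)\le w(U_i)\le\alpha w(A_i)$. In either kind of step, every set in $\mathcal B$ of weight at most $w(A_i)/r$ has processing time at most $p(A_{i+1})<P-t$. Thus $\gamma W^*(t)>w(A_i)/r$, and Lemma 1 gives $\gamma\beta$-robustness.

For the nominal cost, consider the potential

$$\Theta:=\sum_{k\notin A}w_kC_k^\pi+\alpha\sum_{k\in A}w_kC_k^\pi .$$

It starts at $\alpha c(\sigma)$ and ends at $c(\pi)$. Drops decrease it, so it suffices to show that moves do not increase it.

Consider a move. Let $C:=P-p(A^-)$ be the completion time of the first job of $A$, and put

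$$q:=p(A^-\setminus B),\qquad g:=p(B\setminus A^-).$$

Then $q<g\le C$. The contribution of a job $k$ changes as follows.

- If $k\in A\cap B$, it is delayed by at most $q$. Its contribution grows by at most $\alpha w_kq$.
- If $k\in B\setminus A$, it still precedes $A^-\cap B$, so it completes by time $C+q$. Its contribution grows by at most $\alpha w_k(C+q)$.
- If $k\in A\setminus B$, its completion time was at least $C$ and decreases by at least $g$. It also loses the factor $\alpha$. Its contribution falls by at least $w_k(\delta C+g)$.
- No other job is delayed.

Since $\alpha w(B)\le\delta w(A)$ and $\alpha-\delta=1$, we have $\alpha w(B\setminus A)-\delta w(A\setminus B)\le-w(A\cap B)$. The change in $\Theta$ is therefore at most

$$\begin{aligned}
&\alpha q\,w(B)+C\bigl(\alpha w(B\setminus A)-\delta w(A\setminus B)\bigr)-g\,w(A\setminus B)\\
&\qquad\le\delta q\,w(A)-C\,w(A\cap B)-g\,w(A\setminus B)\\
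&\qquad\le(\delta q-g)\,w(A)\le0.\qquad\square
\end{aligned}$$

Taking Smith's order for $\sigma$ gives the following.

**Corollary 1.** *Let $(\alpha,\beta)$ satisfy (1) and let $\varepsilon>0$. Without precedence constraints, a $(1+\varepsilon)\beta$-robust sequence with nominal ratio at most $\alpha$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

We turn to random sequences. For the rest of this section there are no precedence constraints and $(\alpha,\beta)$ satisfies (2). Note that $\beta-\alpha=1/s\ge1$ and $\alpha=\int_0^1e^{s(1-u)}du$.

Index the jobs so that $\rho_j:=w_j/p_j$ is non-decreasing. Let $S_j:=\{1,\dots,j\}$ and $a_j:=w(S_j)$, with $S_0=\emptyset$. Smith's order is $n,\dots,1$ and costs $\sum_jp_ja_j$. Let

$$\lambda_j(x):=a_j+\rho_j\bigl(x-p(S_j)\bigr)$$

be the line through $(p(S_{j-1}),a_{j-1})$ and $(p(S_j),a_j)$. The *gap* of a set $B$ with respect to this line is

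$$z_j(B):=w(B)-\lambda_j(p(B))=\sum_{k\in B\setminus S_j}(w_k-\rho_jp_k)+\sum_{k\in S_j\setminus B}(\rho_jp_k-w_k). \tag{3}$$

Every term in these sums is non-negative. The idea is to charge a set that is placed out of order only its gap instead of its weight.

The sequence is built from the back in rounds $j=1,\dots,n$. We describe the data for round $j$, suppressing their dependence on $j$.

Take the sets $B\in\mathcal B$ with $p(B)>p(S_{j-1})$ and $w(B)<a_j$. Repeatedly discard a set if another one has no more weight and no less processing time. List the remaining sets by weight as $B_1,\dots,B_{m-1}$, and add $B_m:=S_j$. With $\ell_i:=\lambda_j(p(B_i))$, equation (3) gives

$$a_{j-1}<\ell_i\le w(B_i)\le a_j .$$

Hence both $w(B_i)$ and $p(B_i)$ increase with $i$, including at $i=m$.

We assign to $B_i$ a possibly empty interval $[\tau_i,\tau_{i+1})$, set $b(\tau):=w(B_i)$ on it, and write

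$$H(\tau):=\int_0^1b(\tau+u)\,e^{s(1-u)}\,du .$$

Start with $\tau_m:=0$ and $\tau_{m+1}:=1$. For $i=m-1,\dots,1$, extend $b$ to the left with value $w(B_i)$, and stop at the largest $\tau_i\le\tau_{i+1}$ for which

$$H(\tau_i)\le\beta w(B_i)-\ell_i. \tag{4}$$

This point exists because $H$ is continuous and an extension of length 1 would give $H=\alpha w(B_i)\le(\beta-1)w(B_i)$. The same calculation shows that (4) holds for $i=m$. By the choice of $\tau_i$,

$$H(\tau)>\beta w(B_i)-\ell_i\qquad\text{for }\tau_i<\tau<\tau_{i+1}. \tag{5}$$

**Algorithm R:** Draw $\theta$ uniformly from $[0,1)$ and start with the empty sequence. In round $j=1,\dots,n$, visit the points of $(\theta+\mathbb Z)\cap[\tau_1,1)$ in increasing order. At each point, *select* the set whose interval contains it, and put its unplaced jobs in front of the current sequence in any order.

The last set selected in round $j$ is $S_j$, so all jobs are placed. The weights of the selected sets are non-decreasing over the entire run.

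**Theorem 2.** *Let $(\alpha,\beta)$ satisfy (2). For any instance without precedence constraints and any $\gamma$-accurate family, Algorithm R returns a $\gamma\beta$-robust random sequence with nominal ratio at most $\alpha$.*

*Proof.* Measure the gap of each selected set with respect to the line of its own round. Let $Z_j(\tau)$ be the total gap of the sets selected in rounds before $j$ or at points less than $\tau$ in round $j$. Since $z_j(S_j)=0$, the total gap through round $j$ is $Z_j:=Z_j(0)$. Put $Z_0:=0$.

For round $j$ define

$$G(\tau):=H(\tau)-\int_\tau^{\tau+1}b(u)\,du=\int_0^1b(\tau+u)\bigl(e^{s(1-u)}-1\bigr)\,du .$$

Then $G(0)=\delta a_j$ and $G(\tau_1)\ge\delta a_{j-1}$. Except at finitely many points, $H'(\tau)=sH(\tau)+b(\tau+1)-e^sb(\tau)$. Using $e^s=s\beta$ and (5), we obtain on $(\tau_i,\tau_{i+1})$

$$G'(\tau)=w(B_i)-s\bigl(\beta w(B_i)-H(\tau)\bigr)\ge w(B_i)-s\ell_i\ge z_j(B_i).$$

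On this interval, $\mathbb E[Z_j(\tau)]$ grows at rate exactly $z_j(B_i)$. Moreover $Z_j(\tau_1)=Z_{j-1}$. Induction on $j$ now gives

$$\mathbb E[Z_j(\tau)]\le G(\tau)\quad(\tau_1\le\tau\le0),\qquad \mathbb E[Z_j]\le\delta a_j. \tag{6}$$

Next, let $U$ be the set of placed jobs just before or just after a selection in round $h$, and let $Z$ be the total gap of the sets placed so far. Each $k\in U$ with $k>h$ belongs to a set selected in some round $h'\le h$. By (3), it contributes $w_k-\rho_{h'}p_k\ge w_k-\rho_hp_k$ to the gap of that set. Since $U\supseteq S_{h-1}$ and $w_h=\rho_hp_h$, it follows that

$$w(U)-\lambda_h(p(U))=\sum_{k\in U,\ k>h}(w_k-\rho_hp_k)\le Z. \tag{7}$$

We can now bound the nominal cost. Relative to Smith's order, each pair $h<k$ in which $k$ is processed after $h$ adds

$$p_hw_k-p_kw_h=p_h(w_k-\rho_hp_k).$$

All jobs processed after $h$ have been placed by the end of round $h$. By (7), the total increase is at most $\sum_hp_hZ_h$. Thus (6) gives $\mathbb E[c(\pi)]\le\alpha\sum_hp_ha_h$.

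For robustness, fix $t\in[0,P)$ and choose $j$ with $p(S_{j-1})<P-t\le p(S_j)$. By accuracy, the list for round $j$ contains a set $B_i$ with $p(B_i)\ge P-t$ and $w(B_i)\le\gamma W^*(t)$. Here we take $B_m$ if the set supplied by $\mathcal B$ has weight at least $a_j$.

Let $B'$ be the set selected at the unique grid point in $[\tau_i,\tau_i+1)$. Then $p(B')\ge P-t$ and $\mathbb E[w(B')]=\int_{\tau_i}^{\tau_i+1}b$.

Consider the first selection after which the placed jobs have processing time at least $P-t$. It occurs no later than the selection of $B'$, say in round $h\le j$. Let $U$ be the set placed before it. By (7) and the monotonicity of the selected weights,

$$W^\pi(t)\le w(U)+w(B')\le\lambda_h(p(U))+Z_j(\tau_i)+w(B').$$

We have $\lambda_h\le\lambda_j$ on $[p(S_{j-1}),p(S_j)]$, because (3) gives this at both endpoints. Hence $\lambda_h(p(U))\le\lambda_h(p(B_i))\le\ell_i$. Taking expectations and applying (6) and (4),

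$$\mathbb E[W^\pi(t)]\le\ell_i+G(\tau_i)+\int_{\tau_i}^{\tau_i+1}b=\ell_i+H(\tau_i)\le\gamma\beta W^*(t).$$

Lemma 1 completes the proof. □

Between consecutive breakpoints, $H$ has the form $c_1+c_2e^{s\tau}$. Algorithm R therefore needs a number of arithmetic operations and evaluations of $\exp$ and $\ln$ that is polynomial in $n$ and $|\mathcal B|$.

## 3 Lower bounds on the nominal ratio

We show that neither theorem can be improved. As in [7], we use linearly growing weights and rapidly growing processing times. For $n\ge2$, the instance $I_n$ has no precedence constraints and consists of jobs $v=1,\dots,n$ with

$$w_v=v,\qquad p_v=n^{2v}.$$

Each job is longer than all smaller jobs together, so $W^*(P-p_v)=v$. For a sequence $\pi$, put $T_v:=W^\pi(P-p_v)$. This is the weight of the shortest suffix containing a job of index at least $v$. By Lemma 1, every $\beta$-robust sequence satisfies

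$$\mathbb E[T_v]\le\beta v\qquad(v=1,\dots,n). \tag{8}$$

The cost $c(\pi)$ is the sum over jobs $k$ of $p_k$ times the weight of the suffix starting at $k$. The jobs other than $n$ have total length at most $2p_n/n^2$, and $w(J)\le n^2$. Therefore

$$p_nT_n\le c(\pi)\le p_n(T_n+2). \tag{9}$$

Putting job $n$ last gives $T_n=n$. So the nominal ratio of any $\pi$ is at least $\mathbb E[T_n]/(n+2)$.

Call a job a *record* if all jobs after it have smaller index. Then $T_v$ is at least the sum of the records below $v$ plus the smallest record that is at least $v$.

*Example 1.* For $n=2^i+1$, the doubling algorithm of [9] puts the jobs $2^i,\dots,2,1$ last. Hence $T_n\ge3n-3$. Its worst-case nominal ratio is thus at least 3, whereas Algorithm M achieves 2 with the same robustness.

The next lemma describes deterministic robust sequences for large $n$. We use it again in Section 4.

**Lemma 2.** *Let $(\alpha,\beta)$ satisfy (1). Suppose we are given deterministic $\beta$-robust sequences for $I_n$ for infinitely many $n$, and a finite set $V\subset(0,1)$. Then there are numbers $1=b_0\ge b_1\ge\dots\ge0$ and $Y_0,Y_1,\dots$ such that, along a subsequence of these $n$:*

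*(a) $Y_l\ge\alpha Y_{l+1}\ge0$ and $\alpha b_{l+1}-\delta b_l=Y_l-Y_{l+1}$ for all $l$;*

*(b) $\liminf T_n/n\ge\alpha+Y_0$;*

*(c) for each $\nu\in V$ there is an $l$ with $b_l\ge\nu\ge b_{l+1}$ and $\liminf T_{\lceil\nu n\rceil}/n\ge\alpha b_l$.*

*Proof.* List the records in decreasing order as $b_0^{(n)}=n,b_1^{(n)},\dots$, and pad the list with zeros. Put $R_l^{(n)}:=\sum_{h\ge l}b_h^{(n)}$. By (8), $R_0^{(n)}\le T_n\le\beta n$. Applying (8) to $v=b_{l+1}^{(n)}+1$ gives $R_l^{(n)}\le\beta(b_{l+1}^{(n)}+1)$.

By a diagonal argument we may assume that $b_l^{(n)}/n\to b_l$ and $R_l^{(n)}/n\to R_l$ for every $l$. Then $R_l=b_l+R_{l+1}$ and $0\le R_l\le\beta b_{l+1}$. Define

$$Y_l:=R_l-\alpha b_l=\alpha R_{l+1}-\delta R_l .$$

This gives (b) and the identity in (a). Since $\delta\beta=\alpha^2$,

$$Y_l\ge\alpha R_{l+1}-\alpha^2b_{l+1}=\alpha Y_{l+1}.$$

Using this inequality and $\delta\le1$, we obtain for every $L\ge1$

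$$LY_l\ge\sum_{h=0}^{L-1}\alpha^hY_{l+h}\ge\sum_{h=0}^{L-1}\bigl(\alpha^{h+1}R_{l+h+1}-\alpha^hR_{l+h}\bigr)\ge-R_l .$$

Letting $L\to\infty$ shows that $Y_l\ge0$.

For (c), let $l$ be the largest index with $b_l^{(n)}\ge\lceil\nu n\rceil$. It is at most $\beta/\nu$, so we may pass to a subsequence on which it is constant. Then $b_l\ge\nu\ge b_{l+1}$ and $\liminf T_{\lceil\nu n\rceil}/n\ge R_l\ge\alpha b_l$. □

**Theorem 3.** *Let $(\alpha,\beta)$ satisfy (1) and let $\varepsilon>0$. For all sufficiently large $n$, every deterministic $\beta$-robust sequence for $I_n$ has nominal ratio greater than $\alpha-\varepsilon$.*

*Proof.* Otherwise, for infinitely many $n$ there is a $\beta$-robust sequence with $T_n\le(\alpha-\varepsilon)(n+2)$. This contradicts Lemma 2(b), since $Y_0\ge0$. □

A continuous version of this argument applies to random sequences.

**Theorem 4.** *Let $(\alpha,\beta)$ satisfy (2) and let $\varepsilon>0$. For all sufficiently large $n$, every $\beta$-robust random sequence for $I_n$ has nominal ratio greater than $\alpha-\varepsilon$.*

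*Proof.* Let $x_v$ be the probability that $v$ is a record, so $x_n=1$. Define $\tau_{n+1}:=1$ and $\tau_v:=\tau_{v+1}-x_v$. Let $b(\tau):=v$ on $[\tau_v,\tau_{v+1})$ and $b(\tau):=0$ for $\tau<\tau_1$. Put $F(\tau):=\int_{-\infty}^\tau b$.

The records below $v$ have expected sum $F(\tau_v)$. The smallest record that is at least $v$ equals $u$ with probability at most $x_u$. Its expectation is thus at least the value obtained by filling one unit of probability from $v$ upwards, which is $\int_{\tau_v}^{\tau_v+1}b$. By (8),

$$F(\tau_v+1)\le\mathbb E[T_v]\le\beta v .$$

In particular $F(1)\le\mathbb E[T_n]\le\beta n$. If $\tau<0$ and $b(\tau)=v$, then $v<n$ and $\tau<\tau_{v+1}$. Hence

$$F(\tau+1)\le\beta\bigl(b(\tau)+1\bigr)\qquad(\tau<0). \tag{10}$$

Let $\varphi(\tau):=e^{-s\tau}F(\tau)$ and, for $\tau\le0$, let $Q(\tau):=\varphi(\tau)-s\int_\tau^{\tau+1}\varphi$. By (10), except at finitely many points,

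$$Q'(\tau)=e^{-s\tau}\bigl(b(\tau)-F(\tau+1)/\beta\bigr)\ge-e^{-s\tau}.$$

So $Q(\tau)\le Q(0)+e^{sL}/s$ on $[-L,0]$, for any $L>0$. On the other hand, $s\le1$ and $\varphi\ge0$ imply

$$\int_{-L}^0Q\ \ge\ \int_{-L}^0\varphi-\int_{-L}^1\varphi\ \ge\ -F(1)\ \ge\ -\beta n .$$

Finally, $F(u)=F(0)+nu$ on $[0,1]$, and integration gives $Q(0)=e^{-s}(F(1)-\alpha n)$. Combining these three facts,

$$\frac{\mathbb E[T_n]}{n}\ge\frac{F(1)}{n}\ge\alpha-e^s\left(\frac{\beta}{L}+\frac{e^{sL}}{sn}\right).$$

Choose $L$ large, then $n$ large, and apply (9). □

## 4 Known non-availability periods

Suppose the job owner knows of planned maintenance. She wants a robust sequence that is also good when the planned stops are the only ones. Between stops, this reference machine runs at unit speed. A stop of length $\Lambda$ after $x$ units of processing adds $\Lambda W^\pi(x)$ to the cost of $\pi$.

We first show that Theorem 1 does not survive even one such stop.

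**Theorem 5.** *Let $(\alpha,\beta)$ satisfy (1). There are an instance without precedence constraints and a machine with one non-availability period on which every deterministic $\beta$-robust sequence costs more than $\alpha$ times the optimum.*

*Proof.* Recall that $r=\alpha/\delta\ge2\ge\alpha>1$. Choose an integer $N$ so large that, with $\nu:=r^{-N-1/2}$,

$$1+\nu<\sqrt r\qquad\text{and}\qquad1+(N+1)\sqrt r\,\alpha^{-N}<\sqrt r. \tag{11}$$

In $I_n$, let $v:=\lceil\nu n\rceil$. Stop the machine at time $P-p_v$ for $p_n/\nu$ time units. By (9), every sequence costs at least $p_n(T_n+T_v/\nu)$. A sequence ending with the jobs $n,v$ costs at most $np_n(2+\nu+o(1))$.

Suppose that for all large $n$ some $\beta$-robust sequence is within a factor $\alpha$ of the optimum. Lemma 2 with $V=\{\nu\}$ gives an index $l$ with $b_l\ge\nu$ and

$$\alpha+Y_0+\alpha b_l/\nu\le\alpha(2+\nu).$$

Consequently $Y_0\le\alpha\nu$ and $b_l\le(1+\nu)\nu$. By Lemma 2(a), for every $h$,

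$$0\le r^{h+1}b_{h+1}-r^hb_h=r^h(Y_h-Y_{h+1})/\delta\le r\nu\,(r/\alpha)^h .$$

The left inequality gives $b_N\ge r^{-N}=\sqrt r\,\nu$. Summing the right inequality over $h=0,\dots,N$ and using (11) gives

$$r^{N+1}b_{N+1}\le1+(N+1)\sqrt r\,\alpha^{-N}<\sqrt r .$$

Thus $b_{N+1}<\nu$, and so $l\le N$. But then $b_l\ge\sqrt r\,\nu>(1+\nu)\nu$, a contradiction. □

For $\beta=4$, further stops increase the loss substantially, and we can determine its limit. The upper bound below is the standard random shift of the doubling algorithm.

**Theorem 6.** *For every instance and every capacity function $f$, some deterministic 4-robust sequence costs at most $2/\ln2$ times the optimum under $f$. Conversely, for every $k\ge1$ and $\varepsilon>0$, there are an instance without precedence constraints and a machine with $k$ non-availability periods on which every deterministic 4-robust sequence costs at least*

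$$\frac{2}{k(2^{1/k}-1)}-\varepsilon$$

*times the optimum. The fraction equals $1+\sqrt2$ for $k=2$ and tends to $2/\ln2$.*

*Proof.* For the upper bound, draw $\theta$ uniformly from $[0,1)$. For increasing $i\in\mathbb Z$, take a closed set of maximum processing time among those of weight at most $2^{i+\theta}$. Put its unplaced jobs, in a feasible order, in front of the current sequence.

Given $t<P$, let $i$ be the least index with $2^{i+\theta}\ge W^*(t)$. Then $W^\pi(t)\le2\cdot2^{i+\theta}<4W^*(t)$, so every outcome is 4-robust. Since $\log_2(2^{i+\theta}/W^*(t))$ is uniform on $[0,1)$, we also have $\mathbb E[W^\pi(t)]\le(2/\ln2)W^*(t)$. Some outcome therefore has the required cost under $f$.

For the lower bound, fix integers $N\ge1$ and $L\ge7$. For $i=0,\dots,k-1$ put

$$\nu_i:=2^{-L-i(N+1/k)},\qquad v_i:=\lceil\nu_in\rceil .$$

In $I_n$, stop the machine for $np_n/\nu_i$ time units once it has supplied $P-p_{v_i}$ units of processing. Every sequence costs at least $np_n\sum_iT_{v_i}/\nu_i$. By (9), a sequence ending with $n,v_0,\dots,v_{k-1}$ costs at most $n^2p_n\bigl(k/(1-2^{-N})+o(1)\bigr)$.

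For each large $n$, take a 4-robust sequence that is cheapest on this machine. Apply Lemma 2 with $\alpha=2$ and $V=\{\nu_0,\dots,\nu_{k-1}\}$. We obtain indices $l_0\le\dots\le l_{k-1}$ with $b_{l_i}\ge\nu_i\ge b_{l_i+1}$. Along a subsequence, the lower limit of the ratio to the optimum is at least

$$(1-2^{-N})\,\frac2k\sum_{i=0}^{k-1}\frac{b_{l_i}}{\nu_i}. \tag{12}$$

Put $d_l:=2^lb_l$ and $q_l:=2^lY_l$. By Lemma 2(a), the $q_l$ are non-negative and non-increasing, and

$$d_{l+1}-d_l=q_l-q_{l+1}/2\in[q_l/2,\ q_l].$$

Hence $d_l\ge\max\{1,\,lq_l/2\}$ and

$$1\le d_{l+1}/d_l\le1+2/l\qquad(l\ge1). \tag{13}$$

From $2^{-l_0-1}\le b_{l_0+1}\le2^{-L}$ we get $l_0\ge L-1\ge6$. By (13), $b_{l+1}\le\frac23b_l$ for all $l\ge l_0$. Since $\nu_0/\nu_{k-1}\le2^{k(N+1)}$, it follows that

$$l_{k-1}-l_0\le D:=2k(N+1)+1 .$$

Let $d:=d_{l_{k-1}}$. The $k$ numbers $d\,2^{-l_i}/\nu_i$ are all at least 1, and their binary logarithms differ pairwise by non-zero multiples of $1/k$. Their sum is therefore at least

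$$\sum_{i=0}^{k-1}2^{i/k}=\frac1{2^{1/k}-1}.$$

By (13), $b_{l_i}\ge d\,2^{-l_i}\,(1+2/(L-1))^{-D}$. Thus (12) is at least

$$(1-2^{-N})\left(1+\frac2{L-1}\right)^{-D}\frac{2}{k(2^{1/k}-1)} .$$

Since $D$ does not depend on $L$, choosing $N$, then $L$, and then $n$ large proves the theorem. □
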